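# FED-ZON: NEAR-MINIMAX FEDERATED MULTI-OBJECTIVE ONLINE ZEROTH-ORDER OPTIMIZATION WITH INTERMITTENT COMMUNICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated online learning with two-point feedback, $M$ clients make $T$ decisions in $\mathbb R^d$ and synchronize only $R$ times. For convex $G$-Lipschitz objectives on a ball of radius $B$, FED-MOZOO bounds the average regret of the virtual global model by $\mathcal O(BG(\sqrt{d/T}+d^{1/4}/\sqrt R))$. Minibatching lowers the communication term to $1/\sqrt R$, which is the limit for any model held fixed between synchronizations. We show that local updates can go past this limit, and we determine by how much. Our method, FED-ZON, has average regret
$$\mathcal O\Big(BG\Big(\sqrt{\tfrac{1+d/M}{T}}+\tfrac{d\log^2(3dMT)}{R}\Big)\Big),$$
with no smoothness or similarity assumption. We also prove a lower bound for all randomized protocols with $M\ge2$. Up to logarithmic factors, the minimax global-model regret is
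$$BG\min\Big\{1,\ \sqrt{\tfrac{1+d/M}{T}}+\min\Big\{\tfrac1{\sqrt R},\tfrac dR\Big\}\Big\}.$$

## 1 INTRODUCTION

Clients in a federated system often face losses that change over time, combine several criteria, and can be evaluated but not differentiated. They can also communicate only occasionally. Anonymous (2027) models this situation with preference-scalarized convex losses, two function queries per step, and periodic synchronization. The main guarantee of that paper concerns the average of the clients' decisions, called the virtual global model. Its average regret under FED-MOZOO is $\mathcal O(BG(\sqrt{d/T}+d^{1/4}/\sqrt R))$.

Standard tools already improve the dimension factors. If the clients hold one model fixed during each block and pool their estimates (Dekel et al., 2012; Shamir, 2017), the rate becomes $\sqrt{d/(MT)}+1/\sqrt R$. The exponent of $R$ is the real obstacle. For fixed $d$ and $M$, a term of order $R^{-1/2}$ permits the centralized rate only when $R$ is proportional to $T$. We therefore ask: *how much global-model regret does intermittent communication actually force?*

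The answer changes near $R=d^2$. Below this threshold, $R^{-1/2}$ is unavoidable. Above it, the cost is about $d/R$. Two cancellations produce the faster rate. First, when the gradients in a block point in a common direction, local steps gain enough to pay for the server's stale information. Second, local steps also lose something when they cross a kink, but a kink supplies curvature. Our method learns this curvature and shortens later steps in the affected directions.

Our contributions are the following.

- We introduce **FED-ZON**, a federated zeroth-order Newton method. It uses the same oracle and synchronization schedule as FED-MOZOO, and a quadratic surrogate that is valid on the whole decision set.
- We prove a regret bound with a communication term of order $d/R$, up to logarithms, and a linear speedup in the dimension-dependent statistical term (Theorem 1).
- We prove a lower bound (Theorem 2). Together with the upper bounds, it determines the minimax global-model regret up to logarithms for all $d,T,R$ and $M\ge2$.

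## 2 RELATED WORK

### 2.1 Federated Multi-Objective and Online Optimization

Multiple objectives have been studied in static federated learning (Yang et al., 2023) and in centralized online learning (Jiang et al., 2023). Our formulation and both regret notions come from Anonymous (2027).

The closest single-objective work is Patel et al. (2023). With two-point feedback they obtain the rate $1/\sqrt T+\sqrt{d/(MT)}+d^{1/4}/\sqrt R$ for the loss at the clients' query points, against adaptive adversaries. Sahu et al. (2026) obtain communication savings for smooth losses with mild temporal variation. For a fixed nonsmooth objective, error of order $1/R$ is known (Arjevani & Shamir, 2015; Palenzuela et al., 2025), but those results do not cover changing losses.

Two known $\Omega(R^{-1/2})$ bounds concern different quantities from ours. One applies to decisions that stay fixed within a batch (see, e.g., Qiao & Wu, 2026). The other applies to the global loss of the worst individual learner (Wan et al., 2022). Neither applies to an average of decisions that react to local feedback.

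### 2.2 Zeroth-Order Methods and Lower Bounds

Our gradient estimator is that of Flaxman et al. (2005), Agarwal et al. (2010) and Shamir (2017). The statistical lower bound follows the idea of Duchi et al. (2015).

The server update descends from online Newton step (Hazan et al., 2007). Newton steps on Gaussian-smoothed quadratic surrogates, with a log-determinant paying for the smoothing bias, were developed for convex bandits by Lattimore & György (2023) and Fokkema et al. (2024); see also Bakhtiari et al. (2026). The surrogate of Fokkema et al. is accurate only locally and needs restarts. We use a different surrogate and explore with covariance proportional to the inverse *square* of the accumulated Hessian.

We control eigenvalues with a trace-power potential from spectral sparsification (Allen-Zhu et al., 2015; Lee & Sun, 2015). Our communication lower bound adapts the wall functions of parallel optimization (Nemirovski, 1994; Bubeck et al., 2019) by moving the wall along a random walk.

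## 3 PROBLEM SETTING

Let $\mathcal X=\{x\in\mathbb R^d:\|x\|\le B\}$. The horizon $T=KR$ is divided into consecutive blocks $I_1,\dots,I_R$ of length $K$. At step $t$, client $m$ has a vector loss $\mathbf F_t^m$ with $P$ components, and a preference $\lambda_t$ in the probability simplex is announced. Put
$$\phi_t^m=\langle\lambda_t,\mathbf F_t^m\rangle,\qquad \phi_t=\frac1M\sum_m\phi_t^m,\qquad x^\star\in\arg\min_{x\in\mathcal X}\sum_t\phi_t(x).$$

**Assumption 1.** *Every component of every $\mathbf F_t^m$ is convex and $G$-Lipschitz on the closed $\delta$-neighborhood of $\mathcal X$. Losses and preferences are fixed independently of the algorithm's randomness.*

In a *protocol*, client $m$ chooses $x_t^m\in\mathcal X$ and then evaluates $\mathbf F_t^m$ at two points. It may use shared randomness, its own earlier feedback, and all clients' feedback from completed blocks. The virtual global model is $\bar x_t=M^{-1}\sum_m x_t^m$.

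**Definition 1** (Local-play and global-model regret)**.**
$$\overline{\mathrm{Reg}}^\lambda_{T,\mathrm{loc}}=\frac1{MT}\,\mathbb E\sum_{t,m}\big(\phi_t^m(x_t^m)-\phi_t^m(x^\star)\big),\qquad \overline{\mathrm{Reg}}^\lambda_T=\frac1T\,\mathbb E\sum_t\big(\phi_t(\bar x_t)-\phi_t(x^\star)\big).$$

**Definition 2** (Minimax regret)**.** *$\mathfrak M$ is the infimum over protocols of the supremum of $\overline{\mathrm{Reg}}^\lambda_T$ over losses satisfying Assumption 1.*

All results hold for every $P$ and every preference sequence. We write $N=3dMT$ and $\ell=\ln N$. The letters $c,C$ denote positive absolute constants, $\|v\|_A^2=v^\top Av$, and matrix norms are operator norms.

Outside theorem and corollary statements we rescale so that $B=G=1$, and shrink $\delta$ so that $\delta\le1/T$. For the analysis, extend each $\phi_t^m$ to a convex 1-Lipschitz function on $\mathbb R^d$ by infimal convolution with the norm.

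## 4 FED-ZON

The method uses the parameters
$$L=4\sqrt\ell,\quad \beta=\frac1{2L},\quad \sigma=64LK,\quad \kappa=8L\sigma,\quad a=L\kappa d+20\sqrt{T(1+d/M)}.\tag{4.1}$$
Note that $L\ge4$, $e^{-L^2/2}=N^{-8}$ and $a\ge512L^3Kd$.

### 4.1 Two-point estimator and quadratic surrogate

Let $\widehat\phi(x)$ be the average of $\phi$ over the ball of radius $\delta$ around $x$. If $\phi$ is convex and 1-Lipschitz, so is $\widehat\phi$. Moreover $\widehat\phi$ is differentiable and $|\widehat\phi-\phi|\le\delta$. For $u$ uniform on the unit sphere, define
$$U=\sqrt d\,u,\qquad \xi=\frac{\sqrt d}{2\delta}\big(\phi(x+\delta u)-\phi(x-\delta u)\big).\tag{4.2}$$

**Lemma 1** (Two-point estimator)**.** *For fixed $x$ we have $|\xi|\le\sqrt d$, $\mathbb E[\xi U]=\nabla\widehat\phi(x)$ and $\mathbb E[\xi^2UU^\top]\preceq10I$. For every unit vector $e$, each of $|\xi|$ and $|\langle e,U\rangle|$ exceeds $s$ with probability at most $4e^{-s^2/2}$.*

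The server keeps a center $\mu\in\mathcal X$ and a matrix $A\succ0$. Clients explore at $y=\mu+\sigma A^{-1}z$, where $z\sim\mathcal N(0,I)$. For a convex, differentiable, 1-Lipschitz function $f$, define
$$\gamma(f)=\mathbb E\nabla f(y),\qquad \tau(f)=\mathbb E\langle\nabla f(y),y-\mu\rangle.$$
Both are linear in $f$. The second measures the curvature of $f$ at the exploration scale.

**Lemma 2** (Global surrogate)**.** *For every such $f$ and every $x\in\mathcal X$,*
$$\mathbb E\big[\langle\nabla f(y),x-\mu\rangle\,(1+\beta\langle z,x-\mu\rangle)\big]\le f(x)-f(\mu)+2\tau(f)+1/T.$$

Both lemmas are proved in Appendix A. The left side in Lemma 2 is quadratic in $x$, and one pair of queries gives an unbiased estimate of it.

### 4.2 Local updates and periodic aggregation

Call $(\mu,A)$ *admissible* if $A\succ0$ and
$$\|\mu\|^2+2\kappa\operatorname{tr}A^{-1}\le1.\tag{4.3}$$
This condition leaves room inside $\mathcal X$ for the local steps.

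**Algorithm 1** FED-ZON

Start from $\mu_1=0$ and $A_1=aI$. For $r=1,\dots,R$:

1. At each $t\in I_r$, each client $m$ does the following.
   - Draw independently a fair bit $b_t^m$, a vector $z_t^m\sim\mathcal N(0,I)$ and a uniform unit vector $u_t^m$.
   - With $s_t^m=\sum_{j\in I_r,\,j<t}g_j^m$, set
   $$\tilde x_t^m=\begin{cases}\mu_r+\sigma A_r^{-1}z_t^m,&b_t^m=1,\\ \mu_r-4A_r^{-1}s_t^m,&b_t^m=0.\end{cases}$$
   - Play $x_t^m=\Pi_{\mathcal X}(\tilde x_t^m)$ and query $\mathbf F_t^m(x_t^m\pm\delta u_t^m)$.
   - Form $\xi_t^m,U_t^m$ from (4.2) with $\phi=\phi_t^m$, and set $g_t^m=2b_t^m\xi_t^mU_t^m$.
2. The server collects
$$h_r=\frac1M\sum_{m,\,t\in I_r}g_t^m,\qquad D_r=\frac\beta M\sum_{m,\,t\in I_r}\big(g_t^m(z_t^m)^\top+z_t^m(g_t^m)^\top\big).$$
3. If $A_r+D_r$ is not positive definite, the state is unchanged. Otherwise, take the least $\nu_r\ge0$ for which
$$A_{r+1}=A_r+D_r+\nu_rI,\qquad \mu_{r+1}=A_{r+1}^{-1}\big((A_r+D_r)\mu_r-h_r\big)$$
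is admissible. Broadcast the new state.

The initial state is admissible because $a\ge2\kappa d$. In step 3, the left side of (4.3) decreases to zero as $\nu_r$ grows. Hence $\nu_r$ exists, and one eigendecomposition and a scalar search find it.

## 5 THEORETICAL ANALYSIS

We first control the server's potential, then price the local steps, and finally add the two estimates so that their large terms cancel.

We analyze an *ideal run*, which uses the same random draws as Algorithm 1 but plays $\tilde x_t^m$ without projection. For each block fix, measurably, an orthonormal eigenbasis of $A_r$.

- Block $r$ is *bounded* if all its values $b_t^m\xi_t^m$, and all coordinates of its vectors $z_t^m$ and $U_t^m$ in this basis, are at most $L$ in absolute value.
- It is *regular* if it is bounded and $A_{r+1}\succeq(a/2)I$.
- It is *live* if all earlier blocks are regular.

The ideal run executes only live blocks. Let $\Omega$ be the event that all $R$ blocks are regular.

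Write $\mathbb E_r$ for expectation given the history before block $r$. That history determines whether the block is live. A live block has an admissible state with $\|A_r^{-1}\|\le2/a$, and $\gamma,\tau$ refer to this state. In the ideal run, $g_t^m$ does not depend on the other draws in its block. So the pairs $(g_t^m,z_t^m)$ are conditionally independent, and Lemma 1 gives
$$\mathbb E_r[g_t^m\mid z_t^m]=\nabla\widehat\phi_t^m(\mu_r+\sigma A_r^{-1}z_t^m),\qquad \mathbb E_r[g_t^m(g_t^m)^\top\mid z_t^m]\preceq20I.\tag{5.1}$$
Finally, define
$$\tau_r=\sum_{t\in I_r}\tau(\widehat\phi_t),\qquad Y_r=A_r^{-1/2}D_rA_r^{-1/2},\qquad S_r(x)=\langle h_r,x-\mu_r\rangle+\tfrac12(x-\mu_r)^\top D_r(x-\mu_r).$$

### 5.1 The server potential

The increment $D_r$ can be indefinite, even in expectation. The next two lemmas, proved in Appendix B, show that $A_r$ nevertheless stays large.

**Lemma 3** (Block moments)**.** *In a live block, write $A=A_r$ and $\overline Y=\mathbb E_rY_r$. For every $q\ge0$,*
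$$\operatorname{tr}\overline Y=\frac{\tau_r}{L\sigma},\qquad 0\le\operatorname{tr}(A^{-q}\overline Y^2)\le\frac Ka\operatorname{tr}(A^{-q}\overline Y),\tag{5.2}$$
$$\mathbb E_r(Y_r-\overline Y)^2\preceq\frac{20K}{L^2M}\operatorname{tr}(A^{-1})\,A^{-1},\tag{5.3}$$
$$\mathbb E_r\|h_r\|_{A^{-1}}^2\le\|\mathbb E_rh_r\|_{A^{-1}}^2+\frac{20K}M\operatorname{tr}A^{-1}.\tag{5.4}$$

**Lemma 4** (Regularity)**.** *In a bounded live block, every $\tilde x_t^m$ lies in $\mathcal X$, $\|D_r\|\le a$, and $\|Y_r\|\le1/(128L^2)$. Moreover $\mathbb P(\Omega^c)\le N^{-5}$.*

In particular, the ideal run coincides with Algorithm 1 on $\Omega$. Put $x^\circ=(1-1/T)x^\star$ and
$$W_r=\kappa\operatorname{tr}(Y_r-Y_r^2)-\|h_r\|^2_{A_r^{-1}}-S_r(x^\circ).$$

**Lemma 5** (Potential inequality)**.** *On $\Omega$, $\ \sum_rW_r\le a/2+\kappa d\ln(2T)$.*

*Proof.* Set $Q_1(x)=\frac a2\|x\|^2$ and $Q_{r+1}(x)=Q_r(x)+S_r(x)+\frac{\nu_r}2(\|x\|^2-1)$. By induction, $Q_r$ has Hessian $A_r$ and minimizer $\mu_r$. For a strictly convex quadratic $Q$, let
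$$\Phi(Q)=\min_{\mathbb R^d}Q+\kappa\ln\det\nabla^2Q.$$
Since $\|Y_r\|\le1/2$, and $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$\Phi(Q_r+S_r)-\Phi(Q_r)=\kappa\ln\det(I+Y_r)-\tfrac12\|h_r\|^2_{(A_r+D_r)^{-1}}\ge W_r+S_r(x^\circ).$$
Now add $\frac\nu2(\|x\|^2-1)$, and call the resulting minimizer and Hessian $\mu(\nu)$ and $A(\nu)$. The derivative of $\Phi$ in $\nu$ is $\frac12(\|\mu(\nu)\|^2-1)+\kappa\operatorname{tr}A(\nu)^{-1}$. It is positive for $0\le\nu<\nu_r$, by minimality of $\nu_r$. Hence $\Phi(Q_{r+1})\ge\Phi(Q_r+S_r)$.

Let $\bar\nu=\sum_r\nu_r$. Sum over $r$, and use $\min Q_{R+1}\le Q_{R+1}(x^\circ)$ and $1-\|x^\circ\|^2\ge1/T$. This gives
$$\sum_rW_r\le\frac a2-\frac{\bar\nu}{2T}+\kappa\ln\det(A_{R+1}/a).$$
By Lemma 4, $A_{R+1}\preceq(2aT+\bar\nu)I$. So the last term is at most $\kappa d\ln(2T)+\kappa d\bar\nu/(2aT)$. Since $\kappa d\le a$, the claim follows. ∎

### 5.2 Drift within one communication block

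Bounding drift by Lipschitz continuity treats all local movement as a loss. We instead keep its first-order effect, with its sign, and charge only the remainder to curvature.

**Lemma 6** (Signed drift)**.** *In a live block, for every fixed convex, differentiable, 1-Lipschitz $f$, every $t\in I_r$ and every $m$,*
$$\mathbb E_rf(\tilde x_t^m)\le f(\mu_r)-2\big\langle\gamma(f),A_r^{-1}\mathbb E_rs_t^m\big\rangle+2\tau(f)+1/T.$$

The proof is in Appendix B. The function $f$ need not be the loss of client $m$, which is why no similarity assumption is needed.

### 5.3 From local progress to the global model

Let $\mathcal R_r$ denote either of the two block regrets of the ideal run:
$$\sum_{t\in I_r}\big(\widehat\phi_t(\bar x_t)-\widehat\phi_t(x^\circ)\big)\qquad\text{or}\qquad\frac1M\sum_{m,\,t\in I_r}\big(\widehat\phi_t^m(\tilde x_t^m)-\widehat\phi_t^m(x^\circ)\big).$$

**Lemma 7** (Cancellation)**.** *In a live block, for either choice,*
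$$\mathbb E_r[\mathcal R_r-W_r]\le\frac{K(2+42d/M)}a+\frac{2K}T.$$

*Proof.* Write $A=A_r$. For the global model, use $\widehat\phi_t(\bar x_t)\le M^{-1}\sum_m\widehat\phi_t(\tilde x_t^m)$ and apply Lemma 6 with $f=\widehat\phi_t$. Put $\gamma_t=\gamma(\widehat\phi_t)=M^{-1}\sum_m\mathbb E_rg_t^m$, so that $\|\gamma_t\|\le1$. With indices ranging over $I_r$, the linear terms add up to
$$-2\sum_{j<t}\langle\gamma_t,A^{-1}\gamma_j\rangle=-\Big\|\sum_t\gamma_t\Big\|_{A^{-1}}^2+\sum_t\|\gamma_t\|_{A^{-1}}^2\le-\|\mathbb E_rh_r\|_{A^{-1}}^2+\frac{2K}a.$$
For local play, take $f=\widehat\phi_t^m$, use the same identity for each client, and average. Convexity of $\|\cdot\|^2_{A^{-1}}$ gives the same final bound.

By Lemma 2 and (5.1),
$$\mathbb E_rS_r(x^\circ)\le\sum_{t\in I_r}\big(\widehat\phi_t(x^\circ)-\widehat\phi_t(\mu_r)\big)+2\tau_r+\frac KT.$$
Therefore
$$\mathbb E_r[\mathcal R_r+S_r(x^\circ)]\le-\|\mathbb E_rh_r\|_{A^{-1}}^2+4\tau_r+\frac{2K}a+\frac{2K}T.\tag{5.5}$$
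Next apply (5.2) with $q=0$ and (5.3). Since $K/a\le1/2$ and $\kappa\operatorname{tr}A^{-1}\le1/2$,
$$\kappa\,\mathbb E_r\operatorname{tr}(Y_r-Y_r^2)\ge\frac{\kappa\tau_r}{2L\sigma}-\frac{10K}{L^2M}\operatorname{tr}A^{-1}\ge4\tau_r-\frac KM\operatorname{tr}A^{-1}.\tag{5.6}$$
Add (5.4) to (5.5) and subtract (5.6). Both $\|\mathbb E_rh_r\|^2_{A^{-1}}$ and $\tau_r$ cancel. Finally use $\operatorname{tr}A^{-1}\le2d/a$. ∎

**Theorem 1** (Regret of FED-ZON)**.** *Under Assumption 1, for all $d,M,K,R\ge1$, Algorithm 1 satisfies*
$$\max\Big\{\overline{\mathrm{Reg}}^\lambda_T,\ \overline{\mathrm{Reg}}^\lambda_{T,\mathrm{loc}}\Big\}\le BG\left(13\sqrt{\frac{1+d/M}T}+C\,\frac{d\,\ell^2}R\right).$$

*Proof.* Let $Z=\sum_{r\text{ live}}(\mathcal R_r-W_r)$. Lemma 7 and (4.1) give $\mathbb EZ\le3\sqrt{T(1+d/M)}+2$.

We next restrict this expectation to $\Omega$. Since $y-y^2\le1/4$,
$$(W_r-\mathcal R_r)_+\le\kappa d/4+|S_r(x^\circ)|+|\mathcal R_r|.$$
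By (5.1), each term $\langle g_t^m,x^\circ-\mu_r\rangle(1+\beta\langle z_t^m,x^\circ-\mu_r\rangle)$ has conditional second moment at most $160$. Also $\|g_t^m\|\le2d$ always, so
$$\|\tilde x_t^m-x^\circ\|\le2+\tfrac2a\big(\sigma\|z_t^m\|+8Kd\big),$$
which has $L^2$ norm at most $3$. In a live block, the conditional $L^2$ norm of $(W_r-\mathcal R_r)_+$ is thus at most $\kappa d/4+16K\le\kappa d$. Cauchy–Schwarz and Lemma 4 yield
$$\mathbb E[Z\mathbf 1_\Omega]\le\mathbb EZ+N^{-5/2}R\kappa d\le\mathbb EZ+\kappa d.$$

On $\Omega$ the two runs coincide. Replacing $\widehat\phi$ by $\phi$ and $x^\circ$ by $x^\star$ costs at most $3$ in total. On $\Omega^c$, the cumulative regret of Algorithm 1 is at most $2T$. By Lemma 5, its expected cumulative regret is at most
$$\frac a2+\kappa d\ln(2T)+\mathbb E[Z\mathbf 1_\Omega]+3+2TN^{-5}\le13\sqrt{T(1+d/M)}+5\kappa d\ell.$$
Since $\kappa=8192K\ell$, dividing by $T$ proves the theorem. ∎

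For small $R$ we use ordinary minibatching.

**Corollary 1** (Communication-dependent regret)**.** *A protocol chosen from $(d,M,K,R)$ alone has both regrets at most*
$$C\,BG\min\left\{1,\ \sqrt{\frac{1+d/M}T}+\min\Big\{\frac1{\sqrt R},\frac{d\,\ell^2}R\Big\}\right\}.$$

*Proof.* Consider the protocol in which all clients play one point throughout each block. The server then takes a projected gradient step along $h_r'=M^{-1}\sum_{m,\,t\in I_r}\xi_t^mU_t^m$. By Lemma 1, $\mathbb E\|h_r'\|^2\le K^2+10Kd/M$. Starting from $0$ with stepsize $\eta$, the usual telescoping of squared distances bounds the expected cumulative smoothed regret by $\frac1{2\eta}+\frac\eta2R(K^2+10Kd/M)$. Optimizing $\eta$ gives average regret at most $\sqrt{1/R+10d/(MT)}+2/T$. Use this protocol or Algorithm 1, whichever has the smaller bound. Every protocol has average regret at most $2$. ∎

**Interpretation.** Up to constants, Corollary 1 is never worse than the global-model bound of FED-MOZOO. For fixed $d,M$ and $R=\sqrt T$, the bounds for FED-MOZOO and for minibatching are of order $T^{-1/4}$. Theorem 1 gives $T^{-1/2}\log^2T$.

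**Scope of the guarantee.** As in Anonymous (2027), the losses are oblivious and the regret is preference-scalarized. The proof relies on obliviousness within each block. Communication is counted in rounds: a FED-ZON message has $\mathcal O(d^2)$ entries, against $\mathcal O(d)$ for FED-MOZOO. The constants are large and have not been optimized, and we report no experiments. We claim near-optimality only for global-model regret.

## 6 LOWER BOUNDS

**Theorem 2** (Lower bound)**.** *For all $d,K,R\ge1$ and $M\ge2$,*
$$\mathfrak M\ge c\,BG\left(\frac1{\sqrt T}+\frac{\min\{1,\sqrt{d/(MT)}\}}{\sqrt{1+\ell/d}}+\min\Big\{\frac1{\sqrt R},\frac{1+d/\ell}R\Big\}\right).$$
*This holds even if messages are unlimited and the two queries are chosen adaptively anywhere in $\mathbb R^d$.*

It suffices to prove each term separately, using a random loss sequence drawn before play begins. We make all $P$ components equal, so preferences play no role. Because $x^\star$ is optimal for the realized sequence, we may compare with any point of $\mathcal X$ that depends on the draw.

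The first two terms use standard arguments, given in Appendix C. We prove the third here. Let $k=\lfloor M/2\rfloor$, so that $1/3\le k/M\le1/2$.

### 6.1 Small dimension

Suppose $d<3072\ell$, and draw a uniform sign $\varsigma$. In the first block, give $k$ clients the loss $-\varsigma x_1$, where $x_1$ is the first coordinate. All other losses are zero.

During that block the other clients' decisions are independent of $\varsigma$, so $\mathbb E[\varsigma(\bar x_t)_1]\le1/2$. The optimal point has $\varsigma x_1=1$. Hence $\mathfrak M\ge1/(6R)$, which proves the third term in this case.

### 6.2 A moving wall

Suppose $d\ge3072\ell$. In the construction below, some clients see a useful direction. Others hold a penalty that cancels any gain from following it, and their queries cannot detect this penalty. Set
$$n=\min\Big\{R,\Big\lfloor\Big(\frac d{3072\ell}\Big)^2\Big\rfloor\Big\},\qquad \epsilon=\frac1{32\sqrt n},\qquad \alpha=\sqrt{\frac{24\ell}d}.$$
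Then $\alpha^2\le\epsilon/4$. Draw $e,w_1,\dots,w_n$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Define
$$c_r=\epsilon\sum_{j<r}w_j,\qquad x^\dagger=\frac e2+\epsilon\sum_{j\le n}w_j,\qquad \Delta_r=x^\dagger-c_r,$$
$$\mathcal W_r(y)=\max\Big\{\langle w_r-e,y\rangle,\ \max_{\|\theta\|\le\alpha,\ \langle\theta,\Delta_r\rangle\le\alpha^2}\langle\theta,y\rangle\Big\}.$$
The function $\mathcal W_r$ is convex and 2-Lipschitz.

Throughout block $r\le n$, give $k$ clients the loss $-\frac12\langle w_r,x-c_r\rangle$. Give another $k$ clients, the *wall clients*, the loss $\frac12\mathcal W_r(x-c_r)$. All other losses are zero. The global loss in block $r$ is $\frac k{2M}\Psi_r$, where
$$\Psi_r(x)=\mathcal W_r(x-c_r)-\langle w_r,x-c_r\rangle\ge-\langle e,x-c_r\rangle.\tag{6.1}$$

**The protocol gains almost nothing.** Consider a simulated run in which the wall clients receive the answers $\frac\alpha2\|x-c_r\|$ instead. This whole run is independent of $e$. Moreover, a query $x$ made by a wall client in block $r$ depends only on the random seed and $w_1,\dots,w_{r-1}$. So $y=x-c_r$ is independent of $(e,w_r,\dots,w_n)$.

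By Hoeffding's inequality, each of $\langle w_r-e,y\rangle$ and $\langle\Delta_r,y\rangle$ exceeds $\alpha\|y\|$ with probability at most $e^{-\alpha^2d/4}=N^{-6}$. If neither does, then $\mathcal W_r(y)=\alpha\|y\|$. This is trivial for $y=0$, and otherwise $\theta=\alpha y/\|y\|$ is feasible.

By a union bound and induction over the queries, the real and simulated runs agree except with probability $4MTN^{-6}$. The vector $e$ is centered and independent of $c_r$ and of the simulated decisions. Hence (6.1) gives, for $t\in I_r$,
$$\mathbb E\Psi_r(\bar x_t)\ge-8MTN^{-6}\ge-N^{-5}.\tag{6.2}$$

**The comparator gains order $\epsilon$.** Let $\mathcal E$ be the event that, for all $r\le n$,
$$\Big\|\sum_{j\ge r}w_j\Big\|\le2\sqrt n\qquad\text{and}\qquad\langle w_r,e\rangle\le\tfrac12.$$
A sum $v$ of at most $n$ of the $w_j$ has independent sub-Gaussian coordinates with variance proxy $n/d$. So $\mathbb E\exp(d\|v\|^2/(4n))\le2^{d/2}$. Markov's and Hoeffding's inequalities give
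$$\mathbb P(\mathcal E^c)\le n(e^{-d/2}+e^{-d/8})\le2TN^{-384}.$$

On $\mathcal E$ we have $x^\dagger\in\mathcal X$ and $\langle w_r-e,\Delta_r\rangle\le\frac14-\frac12+\frac18<0$. Hence $\Psi_r(x^\dagger)\le\alpha^2-\langle w_r,\Delta_r\rangle$.

Take the comparator $x'=x^\dagger\mathbf 1_{\mathcal E}$. We have $\mathbb E\langle w_r,\Delta_r\rangle=\epsilon$, and always $\|\Delta_r\|\le\sqrt n$ and $\Psi_r(0)\le3\sqrt n$. Therefore
$$\mathbb E\Psi_r(x')\le\alpha^2-\epsilon+4\sqrt n\,\mathbb P(\mathcal E^c)\le-\tfrac34\epsilon+N^{-5}.\tag{6.3}$$

The bounds (6.2) and (6.3) differ by at least $\epsilon/2$. Summing over the $nK$ active steps,
$$\mathfrak M\ge\frac nR\cdot\frac k{2M}\cdot\frac\epsilon2\ge\frac{\sqrt n}{384R}\ge c\min\Big\{\frac1{\sqrt R},\frac{1+d/\ell}R\Big\}.\qquad∎$$

Combining Theorem 2 with Corollary 1 gives the minimax rate.

**Corollary 2** (Minimax global-model regret)**.** *For all $d,K,R\ge1$ and $M\ge2$, up to constant factors and powers of $\ell$,*
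$$\mathfrak M\asymp BG\min\left\{1,\ \sqrt{\frac{1+d/M}T}+\min\Big\{\frac1{\sqrt R},\frac dR\Big\}\right\}.$$
*In particular, suppose $T_0=T/(1+d/M)\ge1$. Up to such factors, $\min\{T_0,\,d\sqrt{T_0}\}$ synchronizations are necessary and sufficient for the full-communication rate $BG/\sqrt{T_0}$.*

## 7 CONCLUSION

With two-point feedback, periodic communication costs the virtual global model $\min\{R^{-1/2},d/R\}$ in average regret, up to logarithms. Minibatching is near-optimal below about $d^2$ synchronizations. Beyond that point, local steps shaped by learned curvature reduce the communication term. It remains open to close the $\mathcal O(\ell^3)$ gap between our bounds, and to decide whether messages of size $\mathcal O(d)$ suffice for the same rate.

## APPENDIX A: THE ESTIMATOR AND THE SURROGATE

**Proof of Lemma 1.** Unbiasedness follows from the symmetry of $u$ and the identity $\nabla\widehat\phi(x)=\frac d\delta\mathbb E[\phi(x+\delta u)u]$ (Flaxman et al., 2005).

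Lévy's lemma states that a 1-Lipschitz function on the unit sphere deviates from its median by more than $s\in[0,1]$ with probability at most $4e^{-ds^2/2}$ (Matoušek, 2002, Section 14.3). Both $\xi/\sqrt d$ and $\langle e,u\rangle$ are odd, 1-Lipschitz, and bounded by $1$. This gives the tail bounds, which are trivial for $d=1$.

Integrating the tail gives $\mathbb E\xi^4\le32$. Also $\mathbb E\langle e,U\rangle^4=3d/(d+2)\le3$. Hence $\mathbb E[\xi^2\langle e,U\rangle^2]\le\sqrt{96}<10$. ∎

**Proof of Lemma 2.** Put $w=1+\beta\langle z,x-\mu\rangle$ and
$$V=\langle\nabla f(y),x-\mu\rangle-f(x)+f(\mu),\qquad \rho=f(\mu)-f(y)+\langle\nabla f(y),y-\mu\rangle.$$
The tangent inequality at $y$ gives $V\le\rho$ and $\rho\ge0$. Jensen's inequality gives $\mathbb E\rho\le\tau(f)$. Since $\|x-\mu\|\le2$, we also have $|V|\le4$, $\mathbb Ew^2\le2$ and $\mathbb P(w\notin[0,2])\le2N^{-8}$. Thus
$$\mathbb E[wV]\le2\mathbb E\rho+4\,\mathbb E\big[|w|\mathbf 1\{w\notin[0,2]\}\big]\le2\tau(f)+8N^{-4}.$$
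The claim follows from $\mathbb Ew=1$ and $8N^{-4}\le1/T$. ∎

## APPENDIX B: THE BLOCK LEMMAS

Throughout, the block is live and $(\mu,A)=(\mu_r,A_r)$.

### B.1 Proof of Lemma 3

Let $f=\sum_{t\in I_r}\widehat\phi_t$, which is convex and $K$-Lipschitz. Put
$$J=\mathbb E[\nabla f(\mu+\sigma A^{-1}z)z^\top].$$
Then $\|J\|\le K$, and (5.1) gives $\mathbb E_rD_r=\beta(J+J^\top)$. Hence $\operatorname{tr}\overline Y=2\beta\operatorname{tr}(A^{-1}J)=2\beta\tau_r/\sigma$, which is the first claim.

Let $H\succeq0$ be the Hessian at $\mu$ of the smooth convex function $x\mapsto\mathbb Ef(x+\sigma A^{-1}z)$. Differentiating the Gaussian density gives $J=\sigma HA^{-1}$. The positive semidefinite matrix $\Gamma=\sigma A^{-1/2}HA^{-1/2}=A^{-1/2}JA^{1/2}$ is similar to $J$. Therefore
$$0\preceq\Gamma\preceq KI,\qquad \overline Y=\beta(\Gamma A^{-1}+A^{-1}\Gamma).$$

Work in a basis where $A^{-1}=\operatorname{diag}(\omega_i)$, so that $0<\omega_i\le2/a$. Then $\operatorname{tr}(A^{-q}\overline Y)=2\beta\sum_i\omega_i^{q+1}\Gamma_{ii}$. Using $\omega_i^q(\omega_i+\omega_j)^2\le4(\omega_i^{q+2}+\omega_j^{q+2})$ and $\Gamma^2\preceq K\Gamma$,
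$$\operatorname{tr}(A^{-q}\overline Y^2)=\beta^2\sum_{i,j}\omega_i^q(\omega_i+\omega_j)^2\Gamma_{ij}^2\le8\beta^2K\sum_i\omega_i^{q+2}\Gamma_{ii}\le\frac{8\beta K}a\operatorname{tr}(A^{-q}\overline Y).$$
Since $8\beta\le1$, this proves (5.2).

The matrix $Y_r$ is a sum of $MK$ conditionally independent terms $\frac\beta M(X+X^\top)$, where $X=A^{-1/2}gz^\top A^{-1/2}$. We have $(X+X^\top)^2\preceq2(XX^\top+X^\top X)$. Conditioning on $z$ and using (5.1), both $\mathbb E_rXX^\top$ and $\mathbb E_rX^\top X$ are at most $20\operatorname{tr}(A^{-1})A^{-1}$. Adding the variances gives (5.3). Independence and (5.1) give (5.4) in the same way. ∎

### B.2 Proof of Lemma 4

*Bounded blocks.* In a bounded block, the eigenbasis coordinates of $\sigma z_t^m$ are at most $\sigma L\le\kappa$ in absolute value. Those of $4s_t^m$ are at most $8KL^2\le\kappa$. By (4.3),
$$\|\tilde x_t^m-\mu\|\le\kappa\operatorname{tr}A^{-1}\le\tfrac12(1-\|\mu\|^2)\le1-\|\mu\|,$$
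so $\tilde x_t^m\in\mathcal X$. Also $\|g_t^m\|\le2L\sqrt d$ and $\|z_t^m\|\le L\sqrt d$. Hence $\|D_r\|\le2LKd\le a$ and $\|Y_r\|\le4LKd/a\le1/(128L^2)$.

By Lemma 1 and the Gaussian tail bound, some live block fails to be bounded with probability at most $10dMTN^{-8}\le4N^{-7}$.

*The smallest eigenvalue.* Let $p=L^2\ge16$. The Lieb–Thirring (1976) inequality states that $\operatorname{tr}[(X^{1/2}X'X^{1/2})^p]\le\operatorname{tr}[X^p(X')^p]$ for $X,X'\succeq0$ and $p\ge1$. Taylor's theorem gives $(1+y)^{-p}\le1-py+p^2y^2$ for $|y|\le1/(128p)$. So in a bounded block,
$$\operatorname{tr}A_{r+1}^{-p}\le\operatorname{tr}(A+D_r)^{-p}\le\operatorname{tr}\big[A^{-p}(I+Y_r)^{-p}\big]\le\operatorname{tr}\big[A^{-p}(I-pY_r+p^2Y_r^2)\big].$$
The last expression is nonnegative whether or not the block is bounded. By Lemma 3, its conditional expectation is at most
$$\operatorname{tr}A^{-p}-p\Big(1-\frac{pK}a\Big)\operatorname{tr}(A^{-p}\overline Y)+\frac{80pKd}{Ma^2}\operatorname{tr}A^{-p}\le\Big(1+\frac p{5R}\Big)\operatorname{tr}A^{-p}.$$
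Here we used $pK\le a$, $\operatorname{tr}(A^{-p}\overline Y)\ge0$ and $a^2\ge400Td/M$.

Put $V_1=d$. If block $r$ is live, let $V_{r+1}$ equal $\operatorname{tr}(A_{r+1}/a)^{-p}$ when the block is bounded, and $0$ otherwise. If it is not live, let $V_{r+1}=V_r$. The previous display gives $\mathbb EV_{R+1}\le de^{p/5}$.

If some live block is bounded but not regular, then $V_{R+1}\ge2^p$. By Markov's inequality, this has probability at most $de^{p/5}2^{-p}\le N^{-6}$. Finally, $4N^{-7}+N^{-6}\le N^{-5}$. ∎

### B.3 Proof of Lemma 6

Put $\psi(v)=f(\mu+A^{-1}v)$, which is convex and $(2/a)$-Lipschitz. Write
$$\zeta=\mathbb E\nabla\psi(\sigma z)=A^{-1}\gamma(f),\qquad \tau=\mathbb E\langle\nabla\psi(\sigma z),\sigma z\rangle=\tau(f).$$
The tangent inequality at $\sigma z$ gives
$$\mathbb E\psi(\sigma z)\le\psi(0)+\tau.\tag{B.1}$$

*Deterministic shifts.* We claim that
$$\psi(v)\le\psi(0)+\langle\zeta,v\rangle+5\tau\qquad\text{whenever }\|v\|\le\sigma/2.\tag{B.2}$$
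Subtracting an affine function from $\psi$ changes neither $\tau$ nor the claim. So assume $\psi\ge0=\psi(0)$.

The weight $w=1+\sqrt{\pi/2}\,(\|v\|/\sigma)\operatorname{sgn}\langle v,z\rangle$ lies in $[0,2]$, has mean $1$, and satisfies $\mathbb E[w\sigma z]=v$. Jensen's inequality and (B.1) give $\psi(v)\le2\tau$, and likewise $\psi(-v)\le2\tau$. The tangent inequality at $\sigma z$, evaluated at $-v$, gives
$$\psi(-v)\ge\mathbb E\psi(\sigma z)-\langle\zeta,v\rangle-\tau.$$
Hence $-\langle\zeta,v\rangle\le3\tau$, and (B.2) follows.

*Random shifts.* Return to the original $\psi$. Drop the client index and write $s=s_t=\sum_jg_j$. We claim that
$$\mathbb E_r\psi\big(-8(s-\mathbb E_rs)\big)\le\mathbb E\psi(\sigma z)+1/T.\tag{B.3}$$
We use the standard symmetrization and contraction arguments. Take independent copies $g_j'$ and independent uniform signs $\varsigma_j$. By Jensen's inequality and convexity, the left side is at most
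$$\mathbb E_r\psi\Big(8\sum_j\varsigma_j(g_j-g_j')\Big)\le\mathbb E_r\psi\Big(16\sum_j\varsigma_jg_j\Big)=\mathbb E_r\psi\Big(\sum_j\eta_j\varsigma_jU_j\Big),\qquad \eta_j=32b_j\xi_j.$$
Replace $\eta_j$ by zero whenever $|\eta_j|>32L$. By Lemma 1, this changes the expectation by at most $\frac2a\cdot32Kd\cdot4N^{-8}\le1/T$.

With the $U_j$ fixed, the expectation over the signs is convex and even in each $\eta_j$. It is therefore nondecreasing in each $|\eta_j|$. Hölder's inequality gives $\mathbb E\|z\|\ge\sqrt d/2$, so we may raise every coefficient to $\eta=64L\,\mathbb E\|z\|/\sqrt d$.

The vector $\eta\varsigma_jU_j$ has the law of $64L\,\mathbb E[z\mid z/\|z\|]$. By Jensen's inequality, the expectation is at most $\mathbb E\psi(64L\sum_jz_j')$, with independent standard Gaussians $z_j'$. There are fewer than $K$ summands, $64L\sqrt K\le\sigma$, and $\rho\mapsto\mathbb E\psi(\rho z)$ is convex and even. This proves (B.3).

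*Conclusion.* The bit $b_t$ is independent of $s$ and $z_t$. By convexity,
$$\mathbb E_rf(\tilde x_t)\le\tfrac12\mathbb E\psi(\sigma z)+\tfrac14\psi(-8\mathbb E_rs)+\tfrac14\mathbb E_r\psi\big(-8(s-\mathbb E_rs)\big).$$
Since $\|8\mathbb E_rs\|\le8K\le\sigma/2$, (B.1)–(B.3) bound the right side by $\psi(0)-2\langle\zeta,\mathbb E_rs\rangle+2\tau+1/T$. ∎

## APPENDIX C: THE STATISTICAL TERMS OF THEOREM 2

**The first term.** At step $t$, give every client the loss $\varsigma_tx_1$, with independent uniform signs $\varsigma_t$. The protocol's expected loss is zero. The best fixed point has expected cumulative loss $-\mathbb E|\sum_t\varsigma_t|\le-\sqrt{T/3}$, by Hölder's inequality. Hence $\mathfrak M\ge1/\sqrt{3T}$.

**The second term.** Put $\epsilon^2=\min\{1,d/(32MT)\}$. Draw $\theta\sim\mathcal N(0,\epsilon^2I/d)$ and, given $\theta$, independent vectors $w_t^m\sim\mathcal N(\theta,I/d)$. Consider first the losses $\langle w_t^m,x\rangle$, for an arbitrary protocol.

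The two queries to one loss reveal the projection $\Pi w_t^m$ onto an adaptively chosen subspace of dimension at most two. They contribute the likelihood factor $\exp(-\frac d2\|\Pi(w_t^m-\theta)\|^2)$. Given the seed and all feedback, the posterior of $\theta$ is therefore Gaussian, and its precision matrix has trace at most $d^2/\epsilon^2+2dMT$. Its covariance has trace at least
$$\frac{d^2}{d^2/\epsilon^2+2dMT}\ge\frac{16}{17}\epsilon^2.$$
So the posterior mean $\widehat\theta$ satisfies $\mathbb E\|\widehat\theta\|^2\le\epsilon^2/17$.

The point $\bar x_t$ is independent of the noise at step $t$. Hence
$$\mathbb E\phi_t(\bar x_t)=\mathbb E\langle\theta,\bar x_t\rangle=\mathbb E\langle\widehat\theta,\bar x_t\rangle\ge-\epsilon/4.$$
The comparator $-\theta/\|\theta\|$ has expected loss $-\mathbb E\|\theta\|\le-\epsilon/2$. The expected average regret is thus at least $\epsilon/4$.

It remains to enforce the Lipschitz condition. Let $\Lambda=7\sqrt{1+\ell/d}$. By Gaussian concentration, all $\|w_t^m\|$ are at most $\Lambda$, except with probability $N^{-10}$. On the exceptional event, replace the whole loss sequence by zero. The realized average regret has $L^2$ norm at most $3$, so this changes its expectation by at most $3N^{-5}\le\epsilon/8$. Dividing all losses by $\Lambda$ gives $\mathfrak M\ge\epsilon/(8\Lambda)$. ∎
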